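# Logarithmic Switching Regret for All Well-Conditioned Bregman Losses at Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Switching regret compares an online learner with the best decision on each segment of a partition of the time horizon. Yang et al. (2026) showed that curvature makes it polylogarithmic per segment, using a meta-algorithm that queries gradients of the loss. We ask whether such a guarantee is possible when the loss is never revealed, so that one sequence of forecasts must serve every user who best-responds to it. We propose a deterministic algorithm, termed BOSET, which forecasts bounded outcomes in $\mathbb R^d$ in $O(d)$ amortized time per round. Given a number $\kappa$, it attains switching regret $O(\kappa\sum_{I\in\mathcal S}\log(1+|I|))$ simultaneously for all segmentations $\mathcal S$ and all Bregman losses with condition number at most $\kappa$, independently of $d$. Instead of aggregating experts, it places bets on a segment tree whose returns bound the gain under every such loss from below. We also determine the price of not knowing the loss. For $T$ rounds, $3\le S\le T$ segments and $d\ge 2T$, the minimax switching regret is $\Theta\big(\kappa S\log(1+\sqrt{T/S}/\kappa)\big)$. This rate runs from $S\log(1+T/S)$ to $\sqrt{ST}$, and the lower bound already holds for quadratic losses.

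## 1. Introduction

In online convex optimization (OCO), a learner picks a decision $x_t$ in each round $t\in[T]$ and then suffers a convex loss $f_t(x_t)$. When the environment changes, it is natural to compete with a separate comparator on each stretch of time. For a *segmentation* $\mathcal S$, that is, a partition of $[T]$ into intervals, the switching regret is

$$\text{SW-Reg}_T(\mathcal S)=\sum_{I\in\mathcal S}\Big[\sum_{t\in I}f_t(x_t)-\min_x\sum_{t\in I}f_t(x)\Big].$$

Pasteris et al. (2024) obtained $O(\sum_{I}\sqrt{|I|})$ for all segmentations simultaneously. For strongly convex and exp-concave functions, Yang et al. (2026) obtained $O(\sum_I\log^2|I|)$, up to doubly logarithmic factors in $T$. They also gave a *universal* algorithm, which needs neither the type of curvature nor its modulus. That algorithm still queries gradients of the loss. This paper studies how much further universality can go: can switching regret stay logarithmic if the learner never sees the loss?

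### 1.1. Loss-Oblivious Learning and Switching Regret

The question is meaningful when the changing part of the loss is linear:

$$f_t(x)=\psi(x)-\langle y_t,x\rangle .$$

Here the outcome $y_t\in\mathbb R^d$ is public, and the strongly convex function $\psi$ is private to a user. The learner announces a forecast $p_t$ and then observes $y_t$. Each user plays the decision $x_t$ that minimizes $\psi(x)-\langle p_t,x\rangle$.

Let $\phi$ be the convex conjugate of $\psi$, and let $D_\phi(a,b)=\phi(a)-\phi(b)-\langle\nabla\phi(b),a-b\rangle$ be its Bregman divergence. Then $x_t=\nabla\phi(p_t)$ and $f_t(x_t)=D_\phi(y_t,p_t)-\phi(y_t)$. Writing $\bar y_I$ for the mean outcome on $I$, the user's switching regret is

$$\text{SW-Reg}_T(\mathcal S;\phi)=\sum_{I\in\mathcal S}\sum_{t\in I}\big[D_\phi(y_t,p_t)-D_\phi(y_t,\bar y_I)\big].\tag{1}$$

Proper scoring rules and exponential-family log-likelihoods have this form. We call a forecaster *loss-oblivious* if it has no access to $\phi$.

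**Existing loss-oblivious methods.** For static regret, the running mean already achieves $O(\log T)$ for all smooth $\phi$ at once (Azoury & Warmuth, 2001; Luo et al., 2024). The literature on U-calibration extends static guarantees to much larger classes (Kleinberg et al., 2023; Frongillo et al., 2026; Fichtl et al., 2026).

Less is known for changing comparators. Bechavod et al. (2025) obtain square-root-type bounds for a given finite family of users with finitely many actions. Online omniprediction competes with general classes of predictors (Okoroafor et al., 2025; Hu et al., 2026; Liu et al., 2026). However, Section 4 shows that a guarantee of that generality cannot be dimension-free, even for two predictors and well-conditioned losses. For $S$ segments, the best dimension-free bound on (1) that we know of is the $O(\sqrt{ST})$ bound of exponential smoothing.

### 1.2. Technical Challenges and Our Contributions

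There are two obstacles.

- **Algorithm design.** Methods with logarithmic switching regret weight restarted experts by their losses (Hazan & Seshadhri, 2009; Yang et al., 2026). Different users rank the same experts differently, so this step is unavailable.
- **Theoretical analysis.** The forecaster must react quickly to a change, yet every false alarm costs some user regret. That cost must be recovered from a gain that *all* users receive. The class of losses is infinite-dimensional, so we cannot simply take a union bound over it.

Our contributions are as follows. They are stated for outcomes in a convex set of diameter one, and for losses whose curvature lies between $1/\kappa$ and $1$ (Assumption 2).

- We design BOSET, which takes $\kappa$ as input and has switching regret $O(\kappa\sum_I\log(1+|I|))$ for all such losses and all segmentations, in every dimension. It also has regret $O(\kappa\log T)$ on every interval (Theorem 1).
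- For $3\le S\le T$ and outcomes in a ball of dimension $d\ge2T$, we show that the minimax regret is $\Theta\big(\kappa S\log(1+\sqrt{T/S}/\kappa)\big)$ (Theorem 2). In particular, exponential smoothing is rate-optimal once $\kappa\ge\sqrt{T/S}$.
- In the same high-dimensional setting, we show that some bound on $\kappa$ must be known (Theorem 3).

**Relation to earlier techniques.** The recursion over a segment tree follows Pasteris et al. (2024) and Yang et al. (2026), on the intervals of Daniely et al. (2015). Our division of wealth resembles tree weighting (Willems et al., 1995; Veness et al., 2013) and coin betting (Orabona & Pál, 2016). Pulling an iterate back toward an anchor is the update of Lookahead (Zhang et al., 2019). Telescoping an arbitrary convex function along gradient steps also underlies proximal regret (Cai et al., 2025). Restarting on accumulated credit is used for bandits by Zhang (2026). The main new ingredient is Lemma 1, which turns nested pull-backs into bets with a return that does not depend on the loss.

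**Organization.** Section 2 fixes the assumptions and the trees. Section 3 presents BOSET and its analysis, and Section 4 gives the lower bounds. The remaining proofs are in the appendix.

## 2. Preliminaries

### 2.1. Assumptions

**Assumption 1.** *The outcomes lie in a convex set $\mathcal Y\subset\mathbb R^d$ of diameter at most $G$. The learner knows $G$ and one point of $\mathcal Y$.*

**Assumption 2** (condition number at most $\kappa$). *The function $\phi$ is differentiable, and for some $\lambda>0$ and all $a,b\in\mathcal Y$,*

$$\frac{\|a-b\|^2}{2\kappa\lambda}\le D_\phi(a,b)\le\frac{\|a-b\|^2}{2\lambda}.$$

Assumption 2 holds if $\psi$ is $\lambda$-strongly convex and $\kappa\lambda$-smooth. With $\kappa=\infty$, it holds for every $\lambda$-strongly convex $\psi$ on any closed convex domain.

Regret is linear in $\phi$, and the algorithm never uses $\lambda$. **We therefore normalize $G=\lambda=1$**, and all bounds scale by $G^2/\lambda$ in general. We write $D=D_\phi$, and $O(\cdot)$ hides only absolute constants.

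We use two elementary facts. First, for $u\in\mathcal Y$, the function $h=D(\cdot,u)$ has the same divergence as $\phi$. It satisfies $0\le h\le 1/2$ on $\mathcal Y$, and

$$D(y,p)-D(y,u)=-h(p)-\langle\nabla h(p),y-p\rangle.\tag{2}$$

Second, for any set $A$ of rounds and any $a,u\in\mathcal Y$,

$$\sum_{t\in A}\big[D(y_t,a)-D(y_t,u)\big]=|A|\big[D(\bar y_A,a)-D(\bar y_A,u)\big]\le\tfrac{|A|}{2}\|\bar y_A-a\|^2.\tag{3}$$

### 2.2. Segment Trees: Notations and Proposition

The algorithm runs in epochs. Within an epoch, rounds are grouped into *leaves* of $k$ consecutive rounds, numbered $1,2,\dots$.

A *vertex* $v$ is a set of leaves $\{i2^j,\dots,(i+1)2^j-1\}$ with $i\ge1$ and $j\ge0$. We identify it with its $n_v=k2^j$ rounds. The vertices form complete binary trees with roots $r_j=\{2^j,\dots,2^{j+1}-1\}$. The first $\ell$ leaves meet $L(\ell)=\lfloor\log_2\ell\rfloor+1$ of these trees.

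For a vertex $v$, let $\bar p_v$ be its mean forecast. Define its *residual* and *energy* by

$$Z_v=\sum_{t\in v}(y_t-p_t),\qquad E_v=\frac{\|Z_v\|^2}{k\,n_v}.$$

If the epoch ends inside $v$, the sum runs over the rounds played, and $n_v$ keeps its nominal value.

**Proposition 1** (cf. Yang et al., 2026, Proposition 2). *Any $q$ consecutive leaves can be partitioned into vertices with at most two of each size, hence into at most $2L(q)$ vertices.*

*Proof.* Take the maximal vertices inside the range. If three had the same size, the middle one would have a sibling inside the range, so it would not be maximal. ∎

## 3. Our Approach

### 3.1. Betting over the Segment Tree

BOSET (Betting Over the SEgment Tree) keeps a forecast $p$, a *wealth* $w\in(0,1]$ and a *bank* $b\ge0$. It performs exponential smoothing with a step size set by the vertices that contain the current round. Each vertex is opened at its start and closed at its end.

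**Open($v$).** Set $w\leftarrow w/3$. Record the *stake* $s_v=w$ and the *anchor* $a_v=p$. Set

$$\gamma_v=\begin{cases}2/n_v&\text{if $v$ is a root,}\\ \eta_{\text{parent}(v)}&\text{otherwise,}\end{cases}\qquad\eta_v=\gamma_v+\frac{s_v}{n_v}.$$

**Close($v$).** Perform, in order,

$$p\leftarrow a_v+\gamma_vZ_v,\quad w\leftarrow w+s_v(1+E_v),\quad b\leftarrow b+(w-1)_+,\quad w\leftarrow\min\{w,1\}.$$

Thus a vertex raises the step size from $\gamma_v$ to $\eta_v$, and at its end it undoes the extra movement. One third of the wealth pays for this bet, one third is held in reserve, and one third is passed to the children.

Let $V=\sum_t\|p_t-\bar p\|^2$, where the sum and the mean $\bar p$ are taken over the current epoch so far.

**Algorithm 1: BOSET.** The inputs are an integer $k\ge3$, a cap $K\in\mathbb N\cup\{\infty\}$ and a point $p\in\mathcal Y$.

1. Start an epoch with $w=1$, $b=0$ and $\ell=1$.
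2. Open every vertex whose first leaf is $\ell$, from the top down.
3. In each round $t$ of leaf $\ell$, announce $p_t=p$, observe $y_t$, and set $p\leftarrow p+\eta_\ell(y_t-p)$.
4. Close every vertex whose last leaf is $\ell$, from the bottom up.
5. If a root $r$ was just closed, set $p\leftarrow(p+\bar p_r)/2$.
6. If $b+V/(2k)\ge3L(\ell)$ (*the test passes*) or $\ell=K$, close all open vertices from the bottom up and go to Step 1. Otherwise increase $\ell$ by one and go to Step 2.

The forecast $p$ is carried over from one epoch to the next.

**Theorem 1.** *Under Assumption 1, for every outcome sequence, every $\phi$ satisfying Assumption 2 with $\kappa\le k$, and every segmentation $\mathcal S$, BOSET achieves*

$$\text{SW-Reg}_T(\mathcal S;\phi)=O\Big(k\sum_{I\in\mathcal S}\log\big(2+\min\{|I|/k,K\}\big)+\frac{T\log(2K)}{kK}\Big).$$

*For $K=\infty$ the last term is absent, and the regret on every single interval is also $O(k\log(2+T/k))$. BOSET uses $O(d)$ amortized time per round and $O(d\log T)$ memory.*

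**Remark.** Taking $k=\max\{3,\lceil\kappa\rceil\}$ and $K=\infty$ gives $O(\kappa\sum_I\log(1+|I|))$ without knowledge of $T$ or $\mathcal S$. The algorithm is deterministic, so the outcomes, the loss and the segmentation may all be chosen adaptively. We have not optimized the constants, which are large.

### 3.2. Our Analysis

For the analysis, all vertices that are open at time $T$ are closed then. Throughout, $u\in\mathcal Y$ is arbitrary and $h=D(\cdot,u)$.

The first lemma shows that the algorithm's winnings are a gain for every loss.

**Lemma 1.** *All forecasts lie in $\mathcal Y$, and $\gamma_v\le\eta_v\le3/n_v$. If $t_v\le n_v$ rounds are played in an opened vertex $v$, then*

$$\sum_{t\in v}\langle\nabla h(p_t),y_t-p_t\rangle\ge\frac{h(a_v+\gamma_vZ_v)-h(a_v)}{\gamma_v}-\frac{\gamma_vt_v}{2}+\frac12\sum_{q\subseteq v}s_q(E_q-1).$$

*The last sum runs over the opened vertices inside $v$, including $v$. It equals the increase of $w+b$ from just before $v$ is opened to just after it is closed.*

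**Remark.** The first two terms are what plain smoothing with step size $\gamma_v$ would guarantee. The last term does not involve $\phi$, and the algorithm can compute it.

Consequently, an epoch that passes the test has paid for its own restart.

**Lemma 2.** *Let an epoch $J$ have $\ell$ leaves, and let $p^{\rm in}$ and $p^{\rm out}$ be the values of $p$ at its start and end. Then*

$$\sum_{t\in J}\big[D(y_t,p_t)-D(y_t,u)\big]\le\frac k2\big[h(p^{\rm in})-h(p^{\rm out})\big]+\frac32L(\ell).$$

*If the epoch ends by passing the test, the last term can be dropped.*

Next we show that a change cannot go unnoticed. Define the potential $\Theta=b+\ln w$.

**Lemma 3.** *Opening a vertex lowers $\Theta$ by $\ln3$, and closing one never lowers it. If all rounds of $v$ are played, then $\Theta$ increases by at least $E_v/3600-2$ from just before $v$ is opened to just after it is closed.*

**Remark.** A single bet multiplies wealth only by a factor linear in $E_v$. The recursion makes the growth exponential in $E_v$, however the residuals are spread within $v$. This is why each segment costs one logarithm rather than two.

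Hence, until the test passes, the outcomes are nearly homogeneous.

**Lemma 4.** *Suppose the test fails after leaf $\ell$, and let $\bar p$ be the mean forecast over leaves $1,\dots,\ell$. Every partition $\mathcal P$ of these leaves into vertices satisfies $L(\ell)\le|\mathcal P|$, $V\le6k|\mathcal P|$, and*

$$\sum_{v\in\mathcal P}E_v=O(|\mathcal P|),\qquad\sum_{v\in\mathcal P}n_v\|\bar y_v-\bar p\|^2=O(k|\mathcal P|).$$

**Proof of the switching bound in Theorem 1.** Put $\rho(I)=\log_2(2+\min\{|I|/k,K\})$, and let $u_t=\bar y_I$ for $t\in I$. Call an epoch *inner* if it lies within one segment, and *cut* otherwise.

For an inner epoch in $I$, apply Lemma 2 with $u=\bar y_I$. The inner epochs of $I$ are consecutive, so the first terms telescope to at most $k/4$. The term $\frac32L(\ell)$ remains in only two cases:

- The epoch has $K$ full leaves. There are at most $T/(kK)$ such epochs.
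- The epoch is the final one. Then $L(\ell)=O(\rho(I))$.

Now let $J$ be a cut epoch with $\ell$ leaves. If $\ell=1$, it contributes at most $k/2$. Otherwise the test failed after leaf $\ell-1$, and we let $\bar p$ be the mean forecast at that time.

Partition the first $\ell-1$ leaves as follows. A leaf that meets several segments is kept as a single vertex. The leaves lying within one segment are grouped by Proposition 1. The resulting partition has size $|\mathcal P|=O(\sum_{I\cap J\ne\emptyset}\rho(I))$.

The contribution of $J$ is

$$\sum_{t\in J}\big[D(y_t,p_t)-D(y_t,\bar p)\big]+\sum_{t\in J}\big[D(y_t,\bar p)-D(y_t,u_t)\big].$$

By Lemma 2, the first sum is at most $k/4+\frac32(|\mathcal P|+1)$. In the second sum, the last leaf and each leaf that meets several segments contribute at most $k/2$. By (3), every other $v\in\mathcal P$ contributes at most $\frac{n_v}2\|\bar y_v-\bar p\|^2$. Lemma 4 therefore bounds the total by $O(k|\mathcal P|)$.

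Each segment meets at most two cut epochs. Summing over all epochs gives the bound. ∎

### 3.3. Consequences for Standard OCO

As a by-product, the case $\kappa=1$ covers arbitrary strongly convex functions with gradient feedback. It removes one logarithm from the corresponding bound of Yang et al. (2026).

**Corollary 1.** *Let each $f_t$ be $\lambda$-strongly convex on a closed convex set $\mathcal X$, with gradients bounded by $G$, where $\lambda$ and $G$ are known. With one gradient and one projection per round, BOSET yields $\text{SW-Reg}_T(\mathcal S)=O(\frac{G^2}\lambda\sum_{I}\log(1+|I|))$ for every $\mathcal S$.*

*Proof.* We use the gradient correction of Cutkosky (2020). Play the projection $x_t$ of $p_t$ onto $\mathcal X$, and let $\nu_t$ be the unit vector along $p_t-x_t$ (zero if they coincide). Put

$$g_t=\nabla f_t(x_t)-\min\{0,\langle\nabla f_t(x_t),\nu_t\rangle\}\nu_t,$$

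and give BOSET the outcome $y_t=x_t-g_t/\lambda$. The set $\mathcal X$ has diameter at most $2G/\lambda$ and $\|g_t\|\le G$, so the outcomes lie in a convex set of diameter at most $4G/\lambda$.

For $u\in\mathcal X$ we have $\langle\nu_t,x_t-u\rangle\ge0$, and also $\langle g_t,\nu_t\rangle\ge0$. Hence

$$f_t(x_t)-f_t(u)\le\tfrac\lambda2\big(\|x_t-y_t\|^2-\|u-y_t\|^2\big)\le\tfrac\lambda2\big(\|p_t-y_t\|^2-\|u-y_t\|^2\big).$$

Apply Theorem 1 to the squared loss with $k=3$ and $K=\infty$. ∎

**Discussion on dynamic regret.** Return to the loss-oblivious setting, and let $\psi$ be $1$-strongly convex and $\kappa$-smooth on $\mathbb R^d$. Wang et al. (2026, Lemma 1) show the following for any comparator sequence with path length $P_T$ and any $\varepsilon>0$. The sequence is the mean of a random sequence with variance at most $\varepsilon^2$ per round and at most $P_T/\varepsilon$ switches in expectation.

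By smoothness, passing to that random sequence costs at most $\kappa T\varepsilon^2/2$. Applying Theorem 1 and optimizing $\varepsilon$ gives dynamic regret $O(\kappa\log T+\kappa T^{1/3}(P_T\log T)^{2/3})$ for all such users at once.

## 4. The Price of Not Knowing the Loss

In this section $\mathcal Y$ is the Euclidean ball of diameter one. Define

$$R(T,S,\kappa)=\inf\ \sup\ \mathbb E\big[\text{SW-Reg}_T(\mathcal S;\phi)\big].$$

The infimum is over randomized loss-oblivious forecasters that know $T$, $S$ and $\kappa$. The supremum is over outcome sequences, segmentations with at most $S$ segments, and functions $\phi$ satisfying Assumption 2 with $\lambda=1$.

**Theorem 2.** *For $3\le S\le T$, $1\le\kappa\le\infty$ and $d\ge2T$,*

$$R(T,S,\kappa)=\Theta\Big(\kappa S\log\Big(1+\frac{\sqrt{T/S}}{\kappa}\Big)\Big),$$

*where the expression is read as $\sqrt{ST}$ for $\kappa=\infty$. The upper bound holds in every dimension. The lower bound holds even for quadratic $\phi$.*

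**Remark.** If a quadratic $\phi(p)=\frac12p^\top Hp$ were known, we could run BOSET with $k=3$ on the outcomes $H^{1/2}y_t$ and obtain $O(S\log(1+T/S))$. The dependence on $\kappa$ is therefore entirely the price of not knowing the loss. Moreover, for any fixed $c>0$, BOSET with $K=\infty$ is rate-optimal for all $S\ge3$ with $\kappa\le(T/S)^{1/2-c}$, without knowing $S$ or $T$.

The next result explains why BOSET takes a bound on $\kappa$ as input.

**Theorem 3.** *Let $m$ divide $T$, and let $d\ge2T$. Suppose that on every outcome sequence, a forecaster has expected switching regret at most $T/128$ for $\phi=\frac12\|\cdot\|^2$ and the segmentation into blocks of length $m$. Then on some sequence, its expected static regret is at least $T/(2048m)$ for some quadratic $\phi$ satisfying Assumption 2 with $\lambda=1$ and $\kappa=48m$.*

**Remark.** Suppose a forecaster guarantees $\sum_Ig(|I|)$ for the squared loss, where $g(n)=o(n)$ does not depend on $T$ or $d$. Then the hypothesis holds with a constant $m$. So in high dimension, the forecaster has *linear static* regret on the class of losses with some fixed condition number.

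**Why experts cannot be aggregated.** Take orthonormal vectors $e_t,o_t$ for $t\in[T]$, and independent random signs $\sigma,\xi_1,\dots,\xi_T$. In round $t$, two experts predict $\pm e_t$, and the outcome is $y_t=\xi_to_t$. Let $H$ act on the span of $e_t$ and $o_t$ as

$$\begin{pmatrix}1&\frac34\sigma\xi_t\\ \frac34\sigma\xi_t&1\end{pmatrix},$$

so that its condition number is $7$.

Under the loss $\frac12(p-y)^\top H(p-y)$, the expert $\sigma e_t$ pays $1/4$ per round. Since $Hy_t$ has mean zero given the past outcomes, every loss-oblivious forecaster pays at least $1/2$ per round in expectation. Its regret to the better expert is therefore linear. Theorem 1 is possible because piecewise-constant comparators have more structure than arbitrary experts.

## 5. Conclusion

For bounded outcomes and Bregman losses with a known bound on the condition number, one deterministic forecaster attains logarithmic switching regret for all losses and all segmentations at once, in any dimension. In high dimension, the cost of not knowing the loss is linear in the condition number up to the logarithmic factor in Theorem 2, until the regret saturates at $\sqrt{ST}$.

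Two cases are not settled here. We do not determine the optimal dependence on $\kappa$ in a fixed dimension. We also do not cover losses with unbounded curvature, such as the logarithmic loss on the whole simplex.

## References

- Azoury, K. S. and Warmuth, M. K. Relative loss bounds for on-line density estimation with the exponential family of distributions. *Machine Learning*, 2001.
- Bechavod, Y., Lu, J., and Roth, A. Dynamic regret bounds for online omniprediction with long term constraints. arXiv:2510.07266, 2025.
- Cai, Y., Daskalakis, C., Luo, H., Wei, C.-Y., and Zheng, W. Proximal regret and proximal correlated equilibria. Preprint, 2025.
- Cutkosky, A. Parameter-free, dynamic, and strongly-adaptive online learning. *ICML*, 2020.
- Daniely, A., Gonen, A., and Shalev-Shwartz, S. Strongly adaptive online learning. *ICML*, 2015.
- Fichtl, M., Guzmán, C., and Mehta, N. A. Calibeating for general proper losses: A Bregman divergence approach. arXiv:2605.17269, 2026.
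- Frongillo, R., Luo, H., Mehta, N. A., and Schneider, J. Toward simultaneously optimal regret in U-calibration. arXiv:2606.18527, 2026.
- Hazan, E. and Seshadhri, C. Efficient learning algorithms for changing environments. *ICML*, 2009.
- Hu, L., Tian, K., and Yang, C. Simultaneous Blackwell approachability and applications to multiclass omniprediction. arXiv:2602.17577, 2026.
- Kaas, R. and Buhrman, J. M. Mean, median and mode in binomial distributions. *Statistica Neerlandica*, 1980.
- Kleinberg, R., Paes Leme, R., Schneider, J., and Teng, Y. U-calibration: Forecasting for an unknown agent. *COLT*, 2023.
- Liu, J., Luo, H., and Ratliff, L. J. Omniprediction for all mixable proper losses and beyond. arXiv:2610.41023, 2026.
- Luo, H., Senapati, S., and Sharan, V. Optimal multiclass U-calibration error and beyond. *NeurIPS*, 2024.
- Okoroafor, P., Kleinberg, R., and Kim, M. P. Near-optimal algorithms for omniprediction. *FOCS*, 2025.
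- Orabona, F. and Pál, D. Coin betting and parameter-free online learning. *NeurIPS*, 2016.
- Pasteris, S., Hicks, C., Mavroudis, V., and Herbster, M. Online convex optimisation: The optimal switching regret for all segmentations simultaneously. *NeurIPS*, 2024.
- Veness, J., White, M., Bowling, M., and György, A. Partition tree weighting. *DCC*, 2013.
- Wang, Y., Yang, W., Yang, S., Jiang, W., Wan, Y., and Zhang, L. From switching to dynamic regret: A simple reduction via unbiased random sequences. arXiv:2609.20968, 2026.
- Willems, F., Shtarkov, Y., and Tjalkens, T. The context-tree weighting method: Basic properties. *IEEE Transactions on Information Theory*, 1995.
- Yang, W., Wang, Y., Wan, Y., and Zhang, L. Logarithmic switching regret for online convex optimization. *ICML*, 2026.
- Zhang, M. Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547, 2026.
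- Zhang, M. R., Lucas, J., Hinton, G., and Ba, J. Lookahead optimizer: k steps forward, 1 step back. *NeurIPS*, 2019.

## A. Proofs

### A.1. Proof of Lemma 1

Stakes are at most $1/3$, and sizes double along a path to the root. Hence $\eta_v\le(2+2/3)/n_v\le3/n_v\le1$.

We show by induction on the height of $v$ that if $a_v\in\mathcal Y$, then $p$ stays in $\mathcal Y$ while $v$ is open, and equals $a_v+\eta_vZ_v$ just before $v$ is closed. For a leaf, this holds because each update is a convex combination. For an internal vertex, each child $c$ has $\gamma_c=\eta_v$ and so moves $p$ by $\eta_vZ_c$ in total.

Closing $v$ moves $p$ to a point between $a_v$ and $a_v+\eta_vZ_v$. Step 5 averages two points of $\mathcal Y$. Thus all forecasts lie in $\mathcal Y$, and $\|y_t-p_t\|\le1$.

Define $Q(\eta)=[h(a_v+\eta Z_v)-h(a_v)]/\eta$. We prove the inequality by induction on the height, first showing that

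$$\sum_{t\in v}\langle\nabla h(p_t),y_t-p_t\rangle\ge Q(\eta_v)-\frac{\eta_vt_v}2+\frac12\sum_{q\subsetneq v}s_q(E_q-1).\tag{4}$$

For a leaf, the upper bound in Assumption 2 gives, for $0<\eta\le1$,

$$\langle\nabla h(p_t),y_t-p_t\rangle\ge\frac{h(p_t+\eta(y_t-p_t))-h(p_t)}{\eta}-\frac\eta2.\tag{5}$$

With $\eta=\eta_v$, this telescopes to (4). For an internal vertex, add the inductive hypotheses of its opened children. Their first terms telescope to $Q(\eta_v)$.

Next put $\theta=\gamma_v/\eta_v$. Since $h$ is $(1/k)$-strongly convex on $\mathcal Y$,

$$h(a_v+\gamma_vZ_v)\le(1-\theta)h(a_v)+\theta h(a_v+\eta_vZ_v)-\frac{\theta(1-\theta)\eta_v^2}{2k}\|Z_v\|^2.$$

Rearranging gives

$$Q(\eta_v)\ge Q(\gamma_v)+\frac{(\eta_v-\gamma_v)\|Z_v\|^2}{2k}=Q(\gamma_v)+\frac{s_vE_v}2.$$

Also $\eta_vt_v\le\gamma_vt_v+s_v$. Substituting both into (4) proves the inequality.

Finally, opening $q$ lowers $w+b$ by $2s_q$, and closing $q$ raises it by $s_q(1+E_q)$. The net change is $s_q(E_q-1)$. ∎

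### A.2. Proof of Lemma 2

Let $N_j=k2^{j-1}=1/\gamma_{r_j}$, and let $a_j$ be the anchor of $r_j$. Let $a_j'$ be the value of $p$ just after $r_j$ is closed. Lemma 1 gives

$$-\sum_{t\in r_j}\langle\nabla h(p_t),y_t-p_t\rangle\le N_j\big[h(a_j)-h(a_j')\big]+1-\frac12\sum_{q\subseteq r_j}s_q(E_q-1).$$

If Step 5 is applied to $r_j$, it produces $a_{j+1}=(a_j'+\bar p_{r_j})/2$. By convexity,

$$N_{j+1}h(a_{j+1})\le N_jh(a_j')+\frac12\sum_{t\in r_j}h(p_t).$$

Otherwise $r_j$ is the last root of the epoch, and $p^{\rm out}=a_j'$.

Sum over $j$, using (2), $h\ge0$ and $N_j\ge k/2$. The total of $s_q(E_q-1)$ over the epoch is $w+b-1\ge b-1$, with $w$ and $b$ taken at the end. Hence the regret against $u$ is at most

$$\frac k2\big[h(p^{\rm in})-h(p^{\rm out})\big]+L(\ell)-\frac{b-1}2-\frac12\sum_{t\in J}h(p_t).$$

Moreover, $\sum_{t\in J}h(p_t)\ge\frac1{2k}\sum_{t\in J}\|p_t-u\|^2\ge\frac V{2k}$. So the last three terms total at most

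$$\frac32L(\ell)-\frac12\Big(b+\frac V{2k}\Big).$$

Since $b$ never decreases within an epoch, this is nonpositive if the test passed. ∎

### A.3. Proof of Lemma 3

The claim about opening is immediate. When $v$ is closed, put $w'=w+s_v(1+E_v)$. Since $w'-1\ge\ln w'$, the new potential is at least $b+\ln w'$. In particular, closing never lowers $\Theta$.

Let $\Delta_v$ be the increase of $\Theta$ over the whole visit to $v$. We have $w'\ge s_v(1+E_v)$, where $s_v$ is one third of the wealth before opening, and $b$ never decreases. Therefore

$$\Delta_v\ge\ln(1+E_v)-\ln3.\tag{6}$$

If $v$ has children $c$ and $c'$, then also

$$\Delta_v\ge\Delta_c+\Delta_{c'}-\ln3.\tag{7}$$

Write $x_v=\sqrt{E_v}$ and $F(x)=(x/60)^2+8(x/60)-2$. We prove $\Delta_v\ge F(x_v)$ by induction on the height, which implies the lemma.

*Case $x_v\le60$.* This includes every leaf, since leaves have $x_v\le1$. Here $F(x_v)\le0.15x_v-2$. Since $2-\ln3>0.9$, by (6) it suffices to check that

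$$0.15x\le0.9+\ln(1+x^2)\quad\text{on }[0,60].$$

This is clear for $x\le6$. On $[6,60]$, the function $0.9+2\ln x-0.15x$ is concave and positive at both endpoints.

*Case $x_v>60$.* From $Z_v=Z_c+Z_{c'}$ we get $x_c+x_{c'}\ge\sqrt2\,x_v$, and hence $x_c^2+x_{c'}^2\ge x_v^2$. By (7) and the inductive hypothesis,

$$\Delta_v\ge F(x_v)+8(\sqrt2-1)\frac{x_v}{60}-2-\ln3\ge F(x_v),$$

because $8(\sqrt2-1)>3.3>2+\ln3$. ∎

### A.4. Proof of Lemma 4

Let $m=|\mathcal P|$. Each tree met by the first $\ell$ leaves contains a member of $\mathcal P$, so $L(\ell)\le m$. Since the test failed, $b<3m$ and $V<6km$.

Every vertex opened so far either lies inside a member of $\mathcal P$ or is a proper ancestor of one. At most $m$ proper ancestors are closed, because both children of such a vertex are unions of members of $\mathcal P$. At most $L(\ell)\le m$ are still open.

The potential starts at zero and is always at most $b$. Lemma 3 therefore gives

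$$3m>\Theta\ge\sum_{v\in\mathcal P}\Big(\frac{E_v}{3600}-2\Big)-2m\ln3,$$

so $\sum_vE_v=O(m)$.

Finally, $\bar y_v-\bar p=Z_v/n_v+(\bar p_v-\bar p)$. Thus

$$\sum_{v\in\mathcal P}n_v\|\bar y_v-\bar p\|^2\le2k\sum_{v\in\mathcal P}E_v+2V=O(km).\qquad∎$$

### A.5. Remaining Claims of Theorem 1

**Computation.** An epoch with $\ell$ leaves opens $O(\ell)$ vertices, and at most $L(\ell)$ are open at once. Each $Z_v$ is obtained from the children of $v$. The quantities $V$ and $\bar p_r$ are obtained from running sums. This gives the stated time and memory.

**Interval regret.** Let $K=\infty$, and fix an interval $I$ with $u=\bar y_I$. By Lemma 2, the epochs contained in $I$ contribute $O(k+\log(2+T/k))$ in total.

At most two other epochs meet $I$. Take one of them, with $\ell$ leaves. Discard its last leaf and the at most two leaves that lie only partly in $I$, at a cost of $3k/2$. If nothing of $I$ remains in this epoch, we are done.

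Otherwise, split the first $\ell-1$ leaves into the range inside $I$ and the ranges on either side. Apply Proposition 1 to each range. This gives a partition $\mathcal P$ with at most six vertices of each size, so $|\mathcal P|\le6L$, where $L=L(\ell-1)$. Let $\bar p$ and $V$ be their values after leaf $\ell-1$, when the test failed.

Take $v\in\mathcal P$ inside $I$, and apply Lemma 1 with $h=D(\cdot,a_v)$. The quantity $w+b$ falls by at most one during the visit to $v$. So by (2), the regret on $v$ against $a_v$ is at most $2$. By (3), the regret on $v$ against $u$ is then at most

$$2+n_v\|\bar y_v-\bar p\|^2+n_v\|a_v-\bar p\|^2.$$

In view of Lemma 4, it remains to prove that $\sum_{v\in\mathcal P}n_v\|a_v-\bar p\|^2=O(kL)$.

*Anchors of roots.* Put $\beta_j=\sqrt{n_{r_j}}\,\|a_{r_j}-\bar p\|$ and $V_j=\sum_{t\in r_j}\|p_t-\bar p\|^2$. Then $\beta_0\le\sqrt k$. For $j\le L-2$, Steps 4 and 5 give

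$$\beta_{j+1}\le\beta_j/\sqrt2+\sqrt{2kE_{r_j}}+\sqrt{V_j/2}.$$

By Cauchy–Schwarz, $E_{r_j}\le\sum_{v\in\mathcal P,\,v\subseteq r_j}E_v$ for these $j$. Minkowski's inequality and Lemma 4 now give $\sum_{j<L}\beta_j^2=O(kL)$.

*Other anchors.* Let $v\in\mathcal P$ lie in the tree with root $r$. Then $a_v-a_r=\sum_q\gamma_qZ_q$, where $q$ ranges over the left siblings of $v$ and of its ancestors. These vertices are disjoint. Each has $n_q\ge n_v$ and is a union of members of $\mathcal P$. Using $\gamma_q\le3/n_q$, we obtain

$$\sqrt{n_v}\,\|a_v-a_r\|\le3\sqrt k\sum_{v'\in\mathcal P}\frac{\sqrt{n_vn_{v'}}}{\max\{n_v,n_{v'}\}}\sqrt{E_{v'}}.$$

The matrix of coefficients is symmetric, with row sums at most $6\sum_{i\in\mathbb Z}2^{-|i|/2}<35$. Its operator norm is therefore below $35$. Hence

$$\sum_{v\in\mathcal P}n_v\|a_v-a_r\|^2=O\Big(k\sum_{v\in\mathcal P}E_v\Big)=O(kL).$$

The members of $\mathcal P$ in one tree have total size at most that of its root. Combining the two estimates finishes the proof. ∎

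### A.6. Proof of Theorem 2

**Upper bound.** If $\kappa\le\sqrt{T/S}$, apply Theorem 1 with $k=\max\{3,\lceil\kappa\rceil\}$ and $K=\lceil T/(k^2S)\rceil$. This gives $O(\kappa S\log(2+T/(\kappa^2S)))$, which has the required order.

Otherwise the required order is $\sqrt{ST}$. Use $p_{t+1}=p_t+\eta(y_t-p_t)$ with $\eta=\sqrt{S/T}$. By (2) and (5), a segment $I$ contributes at most $1/(2\eta)+\eta|I|/2$. The total is at most $\sqrt{ST}$.

**Lower bound.** Put $\kappa'=\min\{\kappa,\sqrt{T/S}\}$. The target has order $\kappa'S\log(48T/(\kappa'^2S))$.

If $\kappa'<48$, the classical bound $\Omega(S\log(1+T/S))$ for the squared loss suffices. To see it, use $S$ nearly equal segments. On each, draw outcomes $\pm\frac12$ along one axis, with a fresh uniformly distributed bias. After $i$ observations, the expected posterior variance of the bias is $1/(6(i+2))$, and the expected regret in the next round is at least half of this.

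From now on assume $\kappa'\ge48$, and set

$$m=\lfloor\kappa'/48\rfloor,\qquad M=\lfloor T/m\rfloor,\qquad\epsilon=\frac1{24m}.$$

We use outcomes of norm at most $\sqrt2$. Dividing them by $2\sqrt2$ places them in $\mathcal Y$ and divides all regrets by $8$. The whole instance is drawn before the game starts.

*Outcomes.* Divide the first $Mm$ rounds into blocks of length $m$. Draw fair bits $c_1,\dots,c_M$ and fair signs $\xi_t$, all independent. Cut the sequence of blocks after every block $i$ with $c_i=1$, and call the pieces *bursts*. The last burst is *unfinished* if $c_M=0$.

Assign orthonormal vectors to all blocks and all rounds, which is possible since $d\ge2T$. Let $o_t$ be the vector of round $t$, and let $e_B$ be the vector of the first block of burst $B$. Set

$$y_t=e_B+\xi_to_t\qquad(t\in B).$$

Leftover rounds have outcome and comparator $0$, and they contribute nonnegative regret.

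*The loss.* Let $\zeta_B=\sum_t\xi_to_t$, summed over the final block of $B$. Put $\zeta_B=0$ if $B$ is unfinished. For $x$ in the span of $e_B$ and $\{o_t:t\in B\}$, write

$$\theta=\langle e_B,x\rangle,\qquad x_\perp=x-\theta e_B,\qquad z=\langle\zeta_B,x\rangle.$$

Define a symmetric block-diagonal matrix $H_0$ by

$$x^\top H_0x=\tfrac12\|x_\perp\|^2+\epsilon(\theta^2-4\theta z+2z^2)$$

on each such span, and as the identity on their orthogonal complement. Some bursts will be *marked*, as specified below. We take $\phi(p)=\frac12p^\top Hp$ with

$$H=H_0+\frac12\sum_{B\text{ marked}}e_Be_B^\top.$$

We have $z^2\le m\|x_\perp\|^2$ and $\frac12\theta^2-6z^2\le\theta^2-4\theta z+2z^2\le3\theta^2+4z^2$. It follows that $\frac\epsilon2\,\mathrm{Id}\preceq H\preceq\mathrm{Id}$. Since $2/\epsilon=48m\le\kappa$, Assumption 2 holds.

*The forecaster cannot gain under $H_0$.* For a round $t$ in block $i$ of burst $B$, a direct computation gives

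$$H_0y_t=\tfrac12\xi_to_t+\begin{cases}-\epsilon e_B&\text{if }c_i=1,\\ \epsilon e_B-2\epsilon\zeta_B&\text{if }c_i=0.\end{cases}\tag{8}$$

Let $\mathcal F_t$ be generated by the forecaster's randomness, the bits $c_1,\dots,c_{i-1}$, and the signs before round $t$. It determines $p_t$ and $e_B$. When $c_i=0$, the vector $\zeta_B$ involves only signs from later blocks. Hence

$$\mathbb E[H_0y_t\mid\mathcal F_t]=0.\tag{9}$$

*Marks.* Put $\pi=\epsilon/2$ and $S'=\lfloor(S-1)/2\rfloor\ge S/4$. Let $r$ be the largest integer with $4^r\le M\pi/S'$. We have

$$\frac{M\pi}{S'}\ge\frac{T}{48m^2S}\ge\frac{48T}{\kappa'^2S}\ge48,$$

so $r=\Omega(\log(48T/(\kappa'^2S)))$.

Give each block an independent flag that is set with probability $\pi$. A burst is *eligible* if it is finished, has at least $r$ blocks, and its final block is flagged. Mark the first $S'$ eligible bursts, or all of them if there are fewer.

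Let $\chi_t$ indicate that round $t$ lies in a marked burst. The flags are independent of all bits, all signs and the forecaster's randomness. Therefore $q_t:=\mathbb E[\chi_t\mid\mathcal F_t]\le\pi$.

*Regret.* Use the comparator $u_t=\chi_te_B$, which is constant on each of at most $2S'+1\le S$ segments. The regret in round $t$ is

$$\tfrac12p_t^\top Hp_t-p_t^\top Hy_t+\big(u_t^\top Hy_t-\tfrac12u_t^\top Hu_t\big).$$

Write $\theta_t=\langle e_B,p_t\rangle$. The three terms are handled as follows.

- The first term is at least $\epsilon\theta_t^2/4$.
- By (9), the second has conditional mean $-q_t\theta_t/2$.
- By (8), the third is at least $\chi_t(\frac14-\frac32\epsilon)\ge\frac3{16}\chi_t$.

Moreover,

$$\frac{\epsilon\theta_t^2}4-\frac{q_t\theta_t}2\ge-\frac{q_t^2}{4\epsilon}\ge-\frac{q_t}8.$$

The expected regret is therefore at least $\frac1{16}\mathbb E\sum_t\chi_t$.

*Counting marked rounds.* Form $\lfloor M/r\rfloor\ge M2^{-r}$ disjoint groups of $r$ consecutive blocks. Independently, each group has bit pattern $(0,\dots,0,1)$ and a flagged last block with probability $2^{-r}\pi$. Each such group ends a distinct eligible burst.

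The number of such groups is binomial, with mean at least $M4^{-r}\pi\ge S'$. A binomial variable is at least the floor of its mean with probability at least $1/2$ (Kaas & Buhrman, 1980). Thus $\mathbb E\sum_t\chi_t\ge S'rm/2$, and the expected regret is $\Omega(\kappa'Sr)$.

Some realization of the instance attains at least this average, which proves the lower bound. ∎

### A.7. Proof of Theorem 3

Use the construction of Appendix A.6 with the given $m$ and no marks, again before rescaling.

For the squared loss, compare with $e_B$ on each block. Since $\mathbb E[y_t\mid\mathcal F_t]=e_B$, the expected switching regret is at least $\frac12\mathbb E\sum_t(1-\theta_t)^2$. By hypothesis it is at most $8\cdot T/128$. Hence $\mathbb E\sum_t(1-\theta_t)^2\le T/8$.

Because $\theta^2+(1-\theta)^2\ge1/2$, it follows that $\mathbb E\sum_t\theta_t^2\ge3T/8$.

For $H=H_0$ and the fixed comparator $0$, equation (9) shows that the expected regret is at least

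$$\frac\epsilon4\,\mathbb E\sum_t\theta_t^2\ge\frac{T}{256m}.$$

Rescaling divides this by $8$, and some realization of the instance attains at least the average. ∎
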